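# Noisy Regression Suppresses Unstable Concepts: A Proof Without Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren et al. (2023) explain why Bayesian neural networks (BNNs) avoid complex concepts by studying a regression on noisy concept activations. Their main theorem states that the learned strength of a concept is proportional to the absolute mean of its activation divided by its variance. Their proof uses Cramer's rule and a comparison of determinants. We prove the theorem by splitting the loss into bias and variance and taking one partial derivative. This needs only uncorrelated activations, and it also gives uniqueness, signs and the constant of proportionality. We reprove the supporting statements in a few lines each. Finally, we show that the mean learned effect of a concept of bounded degree decays exponentially with its order, whatever its Taylor coefficients are.

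## 1. Introduction

An interactive concept is an AND relationship among a set $S$ of input variables, and its complexity is its *order* $|S|$. Ren et al. (2023) argue that weight uncertainty discourages a network from learning concepts of high order. They first replace weight uncertainty by input noise, on experimental evidence. They then compute how concepts respond to this noise. Last, they solve a least-squares problem for the coefficient $U_S$ of each concept.

**The main theorem.** The last step is their Theorem 2.5, which turns sensitivity to noise into a statement about learning. For independent activations $C_S$, it asserts that

$$
|U_S^*|\ \propto\ \big|\mathbb E[C_S]/\operatorname{Var}[C_S]\big|.
$$

Their proof forms the second-moment matrix of all activations and applies Cramer's rule. For each pair of concepts, it then reduces two determinants to a common minor by row and column operations, and takes their ratio.

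**Concepts are coupled through a single number.** The variance part of the loss is a sum of separate terms, one for each concept. The bias part is the square of one number, the mean residual $\rho$. Stationarity in $U_S$ therefore reads

$$
\operatorname{Var}[C_S]\cdot U_S=\rho\cdot\mathbb E[C_S].
$$

Since $\rho$ is the same for every concept, this is already the theorem. No matrix, determinant or inversion formula is needed. The ingredients are classical and are credited in Appendix B. Our contribution to the main theorem is to use them in place of the determinant argument.

**Scope.** Statements 2.1–2.6 below carry the same numbers as their counterparts in Ren et al. (2023), and all are proved from the definitions. The complete proof of the main theorem is in Appendix C.3 and uses none of the other statements. Theorem 2.7 and Section 3 are additions.

## 2. Noisy regression suppresses unstable concepts

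### 2.1 Preliminaries: concepts and masking

Let $v:\mathbb R^n\to\mathbb R$ be a network output and let $N=\{1,\dots,n\}$. Fix a sample $x$ and a reference point $r$ with $|x_i-r_i|=\tau>0$ for all $i$. For an input $x'$ and a set $T\subseteq N$, the masked input $x'_T$ agrees with $x'$ on $T$ and with $r$ elsewhere. The effect of a concept $S$ is its dividend (Harsanyi, 1963),

$$
I(S|x')=\sum_{T\subseteq S}(-1)^{|S|-|T|}\,v(x'_T). \tag{1}
$$

We use the coordinates $z_i=(x'_i-r_i)/(x_i-r_i)$. The sample $x$ has all coordinates equal to $1$, and masking sets a coordinate to $0$. Let $Q_S$ be the set of vectors of nonnegative integers with support exactly $S$. For $\pi\in Q_S$, put

$$
J(S,\pi|x')=\prod_{i\in S}z_i^{\pi_i}.
$$

### 2.2 Modeling weight uncertainty as input noise

We adopt the surrogate model of Ren et al. (2023). The input is $x+\epsilon$, where $\epsilon\sim\mathcal N(0,\sigma^2\mathbf I)$ and $\sigma>0$, while $r$ stays fixed. The coordinates of the noisy input are then independent variables

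$$
Z_i=1+\frac{\epsilon_i}{x_i-r_i}\sim\mathcal N(1,\lambda),\qquad \lambda=\sigma^2/\tau^2 .
$$

Write $m_k=\mathbb E[Z_1^k]$, so that $m_1=1$ and $m_2=1+\lambda$.

**Sign convention.** Ren et al. write $|z_i|$ for our $z_i$ and move its sign into the Taylor coefficient. They then neglect the event that some $|\epsilon_i|\ge\tau$. Outside that event the two conventions agree. With ours, the formulas below are exact.

### 2.3 Each added variable makes a concept less stable

We first identify the effect of a concept with a group of Taylor terms.

**Lemma 2.1** (Proof in Appendix C.1). *Suppose that the Taylor series of $v$ at $r$, written as $\sum_{A\subseteq N}\sum_{\pi\in Q_A}U_{A,\pi}J(A,\pi|\cdot)$, converges absolutely to $v$ at every $x'_T$. Then*

$$
I(S|x')=\sum_{\pi\in Q_S}U_{S,\pi}\,J(S,\pi|x').
$$

The original lemma takes the validity of the expansion for granted. We state it as a hypothesis because it can fail for ReLU networks. The main theorem does not need it.

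The next three statements describe single terms under noise.

**Theorem 2.2** (Proof in Appendix C.2). *If the effect of $S$ consists of its lowest-degree term alone, so that $I(S|x+\epsilon)=u\prod_{i\in S}Z_i$, then its mean is $u$ and its variance is $u^2\big((1+\lambda)^{|S|}-1\big)$.*

**Theorem 2.3** (Proof in Appendix C.2). *For every $\pi\in Q_S$, the term $J(S,\pi|x+\epsilon)$ has the same distribution as $\prod_{i\in S}(1+\epsilon_i/\tau)^{\pi_i}$. Its mean is $\prod_{i\in S}m_{\pi_i}$ and its second moment is $\prod_{i\in S}m_{2\pi_i}$.*

**Theorem 2.4** (Proof in Appendix C.2). *We have $m_k\ge1$ for all $k$. Let $\emptyset\ne S\subsetneq S'$, and let $\pi\in Q_S$ and $\pi'\in Q_{S'}$ agree on $S$. Put $J=J(S,\pi|x+\epsilon)$, $J'=J(S',\pi'|x+\epsilon)$ and $b=\prod_{i\in S'\setminus S}m_{\pi'_i}$. Then*

$$
\frac{\operatorname{Var}[J']}{\operatorname{Var}[J]}>b^2,
\qquad
\frac{\mathbb E[J']/\operatorname{Var}[J']}{\mathbb E[J]/\operatorname{Var}[J]}<\frac1b .
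$$

Thus extending a term to more variables strictly lowers its *relative stability*, the ratio of its mean to its variance.

### 2.4 Unstable concepts receive small coefficients

Let $\Omega$ be a family of concepts with $I(S|x)\neq0$. The activation of $S\in\Omega$ is the random variable $C_S=I(S|x+\epsilon)/I(S|x)$. Learning is modeled by holding the activations fixed and fitting their coefficients to a target $y^*\in\mathbb R$, with loss

$$
L(U)=\mathbb E\Big[\Big(y^*-\sum_{S\in\Omega}U_SC_S\Big)^2\Big]. \tag{2}
$$

Write $\mu_S=\mathbb E[C_S]$ and $V_S=\operatorname{Var}[C_S]$. We assume $0<V_S<\infty$, as the original statement does implicitly when it divides by $V_S$.

**Theorem 2.5** (Main theorem; proof in Appendix C.3). *If the activations $C_S$, $S\in\Omega$, are pairwise uncorrelated, then $L$ has a unique minimizer, given by*

$$
U_S^*=\frac{y^*}{1+K}\cdot\frac{\mu_S}{V_S},
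\qquad K=\sum_{T\in\Omega}\frac{\mu_T^2}{V_T}. \tag{3}
$$

*In particular, $|U_S^*|\propto|\mu_S/V_S|$.*

Independent activations are uncorrelated, so this contains the original theorem. Nothing else about the distribution of the activations is used, and the cases $y^*=0$ and $\mu_S=0$ are included.

**Theorem 2.6** (Proof in Appendix C.4). *Let $A^{\min}$ and $A^{\max}$ be the least and greatest values of $|I(S|x)|$ over the concepts. For every $S$ whose activation is defined and has finite positive variance,*

$$
A^{\min}\,\frac{|\mathbb E[I(S|x+\epsilon)]|}{\operatorname{Var}[I(S|x+\epsilon)]}
\ \le\ \frac{|\mu_S|}{V_S}\ \le\
A^{\max}\,\frac{|\mathbb E[I(S|x+\epsilon)]|}{\operatorname{Var}[I(S|x+\epsilon)]}.
$$

**From stability to order.** Theorems 2.2–2.4 concern single Taylor terms, whereas an activation is a sum of such terms. Ren et al. pass from terms to sums informally. The explicit constant in (3) allows a rigorous statement.

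**Theorem 2.7** (Proof in Appendix C.5). *For every $d\ge1$ there is a constant $q_d<1$, depending only on $d$ and $\lambda$, with the following property. In Theorem 2.5, suppose that $C_S$ is any linear combination of terms $J(S,\pi|x+\epsilon)$ with all $\pi_i\le d$. Then*

$$
\big|\mathbb E[U_S^*C_S]\big|\le|y^*|\,q_d^{|S|}.
$$

*One may take $q_1=1/(1+\lambda)$. In particular, if $C_S=\prod_{i\in S}Z_i$, then $|U_S^*|\le|y^*|(1+\lambda)^{-|S|}$.*

## 3. Examples

Two exactly solvable cases show the limits of these statements. In both, $y^*\ne0$.

**(1) Overlapping concepts.** Take $C_S=\prod_{i\in S}Z_i$. Then $\operatorname{Cov}[C_S,C_T]=(1+\lambda)^{|S\cap T|}-1$, so the hypothesis of Theorem 2.5 holds exactly when the concepts are pairwise disjoint.

Suppose instead that $\Omega$ consists of all nonempty subsets of $N$. The minimizer of (2) is then

$$
U_S^*=(-1)^{|S|+1}\,y^*(1+\lambda)^{-|S|}.
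$$

Indeed, these coefficients leave the residual $y^*\prod_{i\in N}\big(1-Z_i/(1+\lambda)\big)$. It is orthogonal to every $C_S$, by independence and the identity $\mathbb E\big[Z_i\big(1-Z_i/(1+\lambda)\big)\big]=0$. The minimizer is unique because distinct monomials are linearly independent.

Here $|U^*_{\{1\}}/U^*_{\{1,2\}}|=1+\lambda$, whereas (3) would give $2+\lambda$. So the hypothesis of Theorem 2.5 cannot be dropped, although exponential decay persists in this example.

**(2) Taylor coefficients of mixed sign.** Take $\Omega=\{S\}$ and $C_S=\prod_{i\in S}(2Z_i-Z_i^2)$. Each factor equals $1-(Z_i-1)^2$, so it has mean $1-\lambda$ and second moment $1-2\lambda+3\lambda^2$. By (3),

$$
U_S^*=y^*\frac{\mu_S}{\mathbb E[C_S^2]}=y^*\Big(\frac{1-\lambda}{1-2\lambda+3\lambda^2}\Big)^{|S|}.
$$

For $0<\lambda<1/3$, its magnitude *grows* exponentially with the order. Hence the coefficient itself need not decay for general Taylor coefficients. This is why Theorem 2.7 bounds the mean effect $\mathbb E[U_S^*C_S]$.

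## 4. Conclusion and discussion

The mean-over-variance law is the stationarity condition of the loss, once the loss is written as squared bias plus variance. This gives the main theorem of Ren et al. (2023) under a weaker hypothesis and with an explicit constant. The constant in turn yields exponential decay of the mean learned effect.

Like the original theorems, these results concern the surrogate model. Its link to trained BNNs rests on the experiments of Ren et al., and we do not claim to prove that link.

## Appendix A. Discussion of earlier work on learning concepts under noise

The model and the original forms of Statements 2.1–2.6 are due to Ren et al. (2023). They credit the idea of their sensitivity analysis to the work published as Zhou et al. (2024). Appendix C.2 keeps their factorization into independent variables and shortens the calculation.

Liu et al. (2023) study the difficulty of learning complex concepts in ordinary networks. Ren et al. (2024) treat a different noisy regression, over all masked samples, in matrix form. Lengerich et al. (2022) show that dropout suppresses high-order interactions. The only explicit proof of Theorem 2.5 that we know in this literature is the determinant argument of Ren et al. (2023, Appendix G.5).

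## Appendix B. Discussion of earlier work on least squares and decompositions

It is standard that noise in the features of a linear model adds a quadratic penalty to the loss; see Bishop (1995). Equation (4) below is an instance. Weights of the form mean over variance are familiar from maximal-ratio combining (Brennan, 1959). The proportionality in (3) is also the diagonal case of a fact from portfolio theory: regressing a constant on random returns gives weights proportional to the inverse covariance matrix times the mean (Britten-Jones, 1999). We therefore claim no novelty for (3) as a least-squares formula.

The dividends (1) are the components of the anchored decomposition of $v$ (Kuo et al., 2010). Estimates with one factor per variable are a standard tool for such components; see Griebel and Oswald (2016). In Appendix C.5, the number $1-q_d$ is a value of a Christoffel function (Nevai, 1986). The proofs below assume none of these results.

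## Appendix C. Proofs of the theorems

### C.1 Proof of Lemma 2.1

Masking gives $J(A,\pi|x'_T)=J(A,\pi|x')$ if $A\subseteq T$, and $0$ otherwise. After the series is substituted into (1), the term $U_{A,\pi}J(A,\pi|x')$ therefore has the multiplier

$$
\sum_{T:\,A\subseteq T\subseteq S}(-1)^{|S|-|T|}.
$$

This sum is empty if $A\not\subseteq S$. It equals $(1-1)^{|S\setminus A|}=0$ if $A\subsetneq S$, and it equals $1$ if $A=S$. ∎

### C.2 Proofs of Theorems 2.2–2.4

Both $(Z_i)_i$ and $(1+\epsilon_i/\tau)_i$ are families of independent $\mathcal N(1,\lambda)$ variables, and expectations of independent factors multiply. This proves Theorem 2.3. Taking $\pi_i=1$ on $S$ and scaling by $u$ proves Theorem 2.2.

For Theorem 2.4, expand $m_k=\mathbb E[(1+\epsilon_1/\tau)^k]$ binomially. The constant term is $1$, the odd terms vanish and the even terms are nonnegative, so $m_k\ge1$. Next, write $J'=JB$, where $B=\prod_{i\in S'\setminus S}Z_i^{\pi'_i}$ is independent of $J$ and has mean $b$. Neither $J$ nor $B$ is almost surely constant, so

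$$
\operatorname{Var}[J']=b^2\operatorname{Var}[J]+\mathbb E[J^2]\operatorname{Var}[B]>b^2\operatorname{Var}[J]>0 .
$$

This is the first inequality. The second follows from it and $\mathbb E[J']=b\,\mathbb E[J]>0$. ∎

### C.3 Proof of Theorem 2.5

Let $\rho=y^*-\sum_S\mu_SU_S$ be the mean residual. Since the activations are uncorrelated,

$$
L(U)=\rho^2+\sum_S V_SU_S^2. \tag{4}
$$

As every $V_S>0$, this quadratic is strictly convex and has a unique minimizer. There, $\partial L/\partial U_S=0$ reads

$$
V_SU_S=\rho\,\mu_S .
$$

Substituting $U_S=\rho\mu_S/V_S$ into the definition of $\rho$ gives $\rho=y^*-K\rho$. Hence $\rho=y^*/(1+K)$, which proves (3). ∎

### C.4 Proof of Theorem 2.6

Put $a=I(S|x)$, so that $I(S|x+\epsilon)=aC_S$. Then

$$
\frac{|\mu_S|}{V_S}=|a|\,\frac{|\mathbb E[aC_S]|}{\operatorname{Var}[aC_S]},
$$

and $A^{\min}\le|a|\le A^{\max}$. ∎

### C.5 Proof of Theorem 2.7

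Let $Z\sim\mathcal N(1,\lambda)$. Let $h(Z)$ be the orthogonal projection in $L^2$ of the constant $1$ onto the span of $Z,\dots,Z^d$, and put $q_d=\mathbb E[h(Z)^2]$. The polynomial $1-h$ is nonzero because $h(0)=0$. Hence

$$
q_d=1-\mathbb E[(1-h(Z))^2]<1 .
$$

For $d=1$ we have $h(z)=z/(1+\lambda)$ and $q_1=1/(1+\lambda)$.

By the definition of a projection, $\mathbb E[Z^kh(Z)]=\mathbb E[Z^k]$ for $1\le k\le d$. Put $H=\prod_{i\in S}h(Z_i)$. Independence gives $\mathbb E[JH]=\mathbb E[J]$ for every term $J$ of $C_S$, so $\mathbb E[C_SH]=\mu_S$. By the Cauchy–Schwarz inequality,

$$
\mu_S^2\le\mathbb E[H^2]\,\mathbb E[C_S^2]=q_d^{|S|}\,(V_S+\mu_S^2).
$$

Finally, (3) and $K\ge\mu_S^2/V_S$ give

$$
\big|\mathbb E[U_S^*C_S]\big|
=|y^*|\,\frac{\mu_S^2/V_S}{1+K}
\le|y^*|\,\frac{\mu_S^2}{V_S+\mu_S^2}
\le|y^*|\,q_d^{|S|}.
$$

If $C_S=\prod_{i\in S}Z_i$, then $\mu_S=1$ and the left side is $|U_S^*|$. ∎
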